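# How Far Instant-Runoff Voting Is from Optimal: Lower Bounds on Coalitional Manipulation in the Perturbed Culture

Claude

*Autonomous unpublished manuscript*

## Abstract

Durand showed that, in the Perturbed Culture, the probability that Instant-Runoff Voting (IRV) is coalitionally manipulable vanishes exponentially for every positive concentration $\theta$. We ask how much better any rule can do. Fix $m\ge3$ candidates and $\theta\in(0,1)$, let the number $n$ of voters grow, and average over the reference ranking. Let $\beta_n$ be the probability that the top candidate of the reference loses one given duel, a tie counting for one half. IRV with priority tie-breaking is manipulable with probability at most $(m-1+o(1))\beta_n$. We prove a lower bound of $(m-2-o(1))\beta_n$ for every anonymous rule under which each candidate can win within $o(\sqrt n)$ votes of the uniform profile. The rule may know $\theta$ and need not respect majorities. For three candidates and $n$ coprime to 6, the minimum over anonymous and neutral rules is $(4/3+o(1))\beta_n$, and an explicit Condorcet rule attains it. The corresponding constant for IRV is $3/2$ if $\theta<1/3$ and $17/12$ if $\theta>1/3$.

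## 1 Introduction

### 1.1 Motivation

Since the Gibbard–Satterthwaite theorem [7, 12] rules out complete immunity to strategic voting, voting rules are often compared by their *CM rate*: the probability that some coalition can obtain an outcome that all its members prefer. Durand [2] studied this rate in the Perturbed Culture [13], where each voter copies a reference ranking with probability $\theta$ and otherwise ranks at random. Plurality and the Two-Round System resist manipulation only above a critical value $\theta_c$, whereas $\theta_c=0$ for IRV.

No rule has a smaller critical value. However, this only says that the CM rate tends to zero. It leaves open whether some other rule is exponentially less manipulable than IRV. If majorities can impose their choice, the Condorcet paradox limits the possible gain. A rule that sometimes overrules a majority faces no such obvious limit. We show that it faces the same one.

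### 1.2 Contributions

Throughout, $m\ge3$ and $\theta\in(0,1)$ are fixed, $n\to\infty$, and rules are anonymous. The CM rate $\bar\rho$ is averaged over the reference ranking, which changes nothing for a neutral rule. The natural unit is
$$\beta_n\sim\frac{(1-\theta^2)^{\lceil n/2\rceil}}{\theta\sqrt{2\pi n}}.$$

Call a rule *unbiased* if each candidate wins in some profile within $o(\sqrt n)$ votes of the uniform profile. Our main result is that every unbiased rule $f$ satisfies
$$\bar\rho(f,n)\ge(m-2-o(1))\,\beta_n.$$
With priority tie-breaking, $\bar\rho(\mathrm{IRV},n)\le(m-1+o(1))\beta_n$. Among unbiased rules, IRV therefore has the optimal exponent and the optimal power of $n$, and its leading constant is within a factor $(m-1)/(m-2)$ of optimal.

For neutral rules and $n$ coprime to $m!$, we raise $m-2$ to $m-2+1/m$. For three candidates, we construct a neutral rule, independent of $\theta$, that attains this bound. IRV exceeds the optimum by a factor $9/8$ if $\theta<1/3$ and $17/16$ if $\theta>1/3$.

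Finally, the critical exponent of the convergence speed of IRV is exactly 2. The simulations of [2] had suggested smaller exponents.

### 1.3 Related Work

Our upper bound for IRV refines the Super Condorcet Winner argument of Durand [2]. A sequel [3] computes $\theta_c$ for the standard ordinal rules.

Under Impartial Culture ($\theta=0$), Durand, de Panafieu and Perarnau [4] compute the limit CM rate of IRV and ask whether it is minimal. Karabekyan and Karpov [9] show that it is not, with a gain of about 0.0035 percentage points for three candidates. We study the same question for $\theta>0$ and bound the gain available to all unbiased rules. Our three-candidate rule follows a design used in [9] and in Munsterhjelm's informally circulated "resistant set": it relies on an acyclic exclusion relation that manipulators cannot undo.

Quantitative Gibbard–Satterthwaite theorems [6, 11] give inverse-polynomial lower bounds under Impartial Culture. A direct change of measure to the Perturbed Culture loses a factor $(1-\theta)^n$, which is exponentially smaller than $\beta_n$. Xia [14] estimates the likelihood of coalitional influence for broad families of rules. The link between the Condorcet paradox and manipulation, for rules that respect majorities, is well known [5, 8]. Cancelling a ballot against its reverse is a classical device, in the spirit of McGarvey [10].

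### 1.4 Limitations

The results are asymptotic and are not claimed to be uniform in $m$ or $\theta$. We find the exact optimal constant only for neutral rules with three candidates. Some restriction on the rules is unavoidable: a dictatorship, which is not anonymous, is never manipulable, and neither is majority voting between two fixed candidates, which is not unbiased.

### 1.5 Roadmap

Section 2 sets up the model. Section 3 treats IRV, Section 4 proves the lower bounds, and Section 5 solves the three-candidate case. Section 6 draws consequences for convergence speed, and Section 7 lists open questions.

## 2 Definitions and Notations

### 2.1 Profiles and Voting Rules

Let $M=m!$. A *profile* $P$ is a multiset of $n$ rankings, and $w(p,P)$ is the multiplicity, or *weight*, of ranking $p$. We write $P^{x\succ y}$ for the ballots of $P$ that rank $x$ above $y$. Sums, inclusions and sizes $|\cdot|$ are those of multisets. A *voting rule* maps each profile to a candidate, so it is anonymous by definition. It may depend arbitrarily on $n$, $m$ and $\theta$.

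**Definition 2.1.** A rule is *unbiased* if there is a sequence $e_n=o(\sqrt n)$ such that, for large $n$, each candidate wins in some profile whose weights are all within $e_n$ of $n/M$.

IRV, Condorcet-consistent rules and non-constant positional scoring rules are unbiased, whatever the tie-breaking. Indeed, take $\lfloor n/M\rfloor-1$ copies of every ranking, and complete the profile with ballots ranking $a$ first, each rival being last on at least one of them. All these rules elect $a$.

A rule is *neutral* if it commutes with relabelings of the candidates. We consider neutral rules only for $n$ coprime to $m!$, and take limits along these $n$. No non-trivial relabeling then fixes a profile, since its order would divide $n$. Ties can therefore be broken neutrally, by making one choice per orbit of profiles. A neutral rule is unbiased, as one sees by relabeling any profile whose weights are within 1 of $n/M$.

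### 2.2 Coalitional Manipulability

A rule $f$ is *coalitionally manipulable* (CM) in a profile $P$ with winner $x$ if there are a candidate $y\ne x$ and an $n$-ballot profile $Q\supseteq P^{x\succ y}$ with $f(Q)=y$. We also say that $P$ is CM. This is the definition of [2], written for multisets.

A multiset $A$ *blocks* $y$ if no $n$-ballot profile containing $A$ elects $y$. Thus a profile $P$ with winner $x$ is not CM if and only if $P^{x\succ y}$ blocks $y$ for all $y\ne x$.

### 2.3 Perturbed Culture and CM Rate

Given a *reference ranking* $r$, each voter independently takes $r$ with probability $\theta$ and a uniform ranking otherwise. Let $\rho_r(f,n)$ be the probability that the profile is CM, and let $\bar\rho(f,n)=\frac1M\sum_r\rho_r(f,n)$. We always write $a$ for the top candidate of $r$.

For $d\ne a$, the number $|P^{a\succ d}|$ is binomial with parameters $n$ and $(1+\theta)/2$. It equals $j$ with probability
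$$\omega_j=\binom nj2^{-n}(1-\theta^2)^{n/2}\lambda^{j-n/2},\qquad \lambda=\frac{1+\theta}{1-\theta}.\tag{1}$$
Set $\beta_n=\sum_{j<n/2}\omega_j+\frac12\omega_{n/2}$, the last term being absent for odd $n$. Stirling's formula and a geometric sum give the asymptotic formula of Section 1.2. The terms with $j<n/2-J$ contribute $O(\lambda^{-J})\beta_n$, uniformly in $J$.

### 2.4 Near-Ties

A *near-tie level* is an integer $j$ with $|j-n/2|\le J$. We keep the integer $J$ fixed as $n\to\infty$, and let $J\to\infty$ last. "With high probability" (w.h.p.) means with probability tending to 1.

Put $\eta=\theta/(1+\theta)\in(0,\frac12)$ and
$$h_r(p)=\eta\,\mathbf 1[p=r]+\frac{1-2\eta}{M}.$$
The total mass of $h_r$ is $1-\eta$. If $r$ ranks $x$ above $y$, its mass on the rankings with $x\succ y$ is $1/2$.

Let $\mathcal T_j(r,d)$ be the law of $P$ given $|P^{a\succ d}|=j$. Under this law, $P=A+B$ with $A$ and $B$ independent:

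- $A$ has $j$ independent ballots, each equal to $r$ with probability $2\eta$ and otherwise uniform subject to $a\succ d$. We call this law $\mathcal A_j(r,d)$.
- $B$ has $n-j$ independent ballots, uniform subject to $d\succ a$. We call this law $\mathcal B_{n-j}(d,a)$.

At a near-tie level, Chebyshev's inequality gives, w.h.p.,
$$\Big|w(p,P)-nh_r(p)-\frac{2\eta n}{M}\mathbf 1[d\succ_p a]\Big|\le\sqrt n\log n\quad\text{for all }p.\tag{2}$$
One sixth of the rankings have $d\succ a\succ y$, so (2) implies
$$|P^{a\succ y}|=\big(\tfrac12+\tfrac\eta3\big)n+o(n)\quad\text{for all }y\notin\{a,d\}.\tag{3}$$

We will also need to insert a few chosen ballots into a random sample.

**Lemma 2.2.** *Let $\mu$ be a fixed distribution on a finite set, and let $V$ be a deterministic multiset of $g=o(\sqrt\ell)$ elements of its support. The multiset formed by $V$ and $\ell$ independent draws from $\mu$ is at total variation distance $o(1)$ from that formed by $\ell+g$ independent draws.*

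*Proof.* Write $(z)_i$ for the falling factorial. At a count vector $x$, the ratio of the two probabilities is
$$\frac{\prod_p(x_p)_{V_p}}{(\ell+g)_g\prod_p\mu(p)^{V_p}}.$$
Fix $C$. If $|x_p-\ell\mu(p)|\le C\sqrt\ell$ for all $p$, this is a product of $g$ factors $1+O(\ell^{-1/2})$, so it tends to 1 uniformly. The probability of such vectors is arbitrarily close to 1 for large $C$. ∎

## 3 IRV (Instant-Runoff Voting)

IRV repeatedly eliminates a candidate with the fewest first places among those remaining. Under *priority tie-breaking*, it eliminates the tied candidate that is lowest in a fixed order. Suppose that $P$ satisfies two conditions:

1. For each $d\ne a$, candidate $a$ beats $d$, or ties with $d$ and has priority over it.
2. In each set of $\kappa\ge3$ candidates containing $a$, more than $n/\kappa$ voters rank $a$ first.

We argue as in [2]. Let $Q\supseteq P^{a\succ d}$. In any round of $Q$ in which $a$ and $d$ both remain, $a$ keeps all its sincere first places and is not eliminated. Hence $P^{a\succ d}$ blocks $d$ for every $d\ne a$. It follows that $a$ wins in $P$ and that $P$ is not CM.

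By the Chernoff bound, condition 2 fails on a given set of size $\kappa$ with probability at most $e^{-nD_\kappa}$, where
$$D_\kappa=\mathrm{KL}\Big(\frac1\kappa\,\Big\|\,\theta+\frac{1-\theta}\kappa\Big)=-\log(1-\theta)-\frac1\kappa\log\Big(1+\frac{\kappa\theta}{1-\theta}\Big).$$
This is strictly increasing in $\kappa$, and $D_2=-\frac12\log(1-\theta^2)$. So condition 2 fails with probability $o(\beta_n)$. For each of the $m-1$ lower positions of $r$, condition 1 fails with probability $\beta_n$ on average over $r$. We have proved the following.

**Theorem 3.1.** *With priority tie-breaking, $\bar\rho(\mathrm{IRV},n)\le(m-1+o(1))\beta_n$.*

In the other direction, most defeats of $a$ create a Condorcet paradox.

**Lemma 3.2.** *Suppose that $d$ is not among the first two candidates of $r$, and let $j<n/2$ be a near-tie level. Under $\mathcal T_j(r,d)$, IRV is CM w.h.p., whatever the tie-breaking.*

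*Proof.* Candidate $a$ loses to $d$ and, by (3), beats all other candidates. If $x$ is second in $r$, then (2) gives $|P^{x\succ d}|=(\frac12+\frac\eta3)n+o(n)$. So every candidate loses a duel. A majority that prefers some $y$ to the winner can elect $y$ by ranking it first. ∎

## 4 Arbitrary Rules

The last step of that proof is unavailable for a general rule. We proceed in two stages instead. First, a rule that competes with IRV cannot afford even one manipulable profile of probability much larger than $\beta_n$, and this forces it to respect certain majorities. Second, we assemble one profile from the halves of two near-ties with different reference rankings. Its winner reveals a manipulation of one of them.

Let $f$ be unbiased. The bounds we seek are below $m\beta_n$, so throughout this section we may restrict attention to those $n$ for which
$$\bar\rho(f,n)\le m\beta_n.\tag{4}$$
With $e_n$ as in Definition 2.1, set
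$$t=\big\lceil\max\{n^{1/3},\,M(e_n+1)\}\big\rceil=o(\sqrt n),\qquad k=\lceil n/2\rceil+t.$$

### 4.1 Majorities That Must Be Respected

**Definition 4.1.** A profile $Q$ *covers* $r$ if $w(p,Q)\ge nh_r(p)-n^{3/5}$ for every ranking $p$.

**Lemma 4.2.** *For all large $n$, if $Q$ covers a ranking $r$ with top candidate $a$, and $|Q^{a\succ y}|\ge k$, then $f(Q)\ne y$.*

*Proof.* On the rankings with $a\succ y$, the lower bounds of Definition 4.1, rounded up, sum to at most $n/2$. We can therefore choose $H\subseteq Q^{a\succ y}$ of size exactly $k$ that still satisfies them. On these rankings, $w(p,H)=nh_r(p)+O(n^{3/5})$. Let $B$ consist of $n-k$ ballots spread as evenly as possible over the rankings with $y\succ a$, and put $P=H+B$.

*The profile $P$ is not CM.* A sample of $\ell$ draws from a distribution $\mu$ on at most $M$ points has a given feasible empirical distribution $\nu$ with probability at least $(\ell+1)^{-M}e^{-\ell\,\mathrm{KL}(\nu\|\mu)}$ [1, Theorem 11.1.4]. Moreover, $\mathrm{KL}(\nu\|\mu)\le\sum_p(\nu(p)-\mu(p))^2/\mu(p)$. This sum is $O(n^{-4/5})$ both for $H$ under $\mathcal A_k(r,y)$ and for $B$ under $\mathcal B_{n-k}(y,a)$. By (1), and since $t=o(\sqrt n)$, the probability of $P$ under reference $r$ is at least
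$$\omega_k\,e^{-O(n^{1/5})}\ge\beta_n\,\lambda^t\,e^{-O(n^{1/5})}.$$
The constants do not depend on $Q$. As $t\ge n^{1/3}$, this exceeds $Mm\beta_n$ for large $n$. If $P$ were CM, (4) would fail.

*The winner of $P$ is $a$.* Each ranking with $y\succ a$ has weight at most $n/M-2t/M+1$ in $P$. Each ranking $p\ne r$ with $a\succ y$ has weight $(1-2\eta)n/M+O(n^{3/5})$. So every ranking except $r$ has weight at most $n/M-e_n$. Suppose that $f(P)=x\ne a$. Since $r$ does not occur in $P^{x\succ a}$, this multiset is contained in the near-uniform profile that elects $a$. Then $P$ is CM, a contradiction.

It follows that $H=P^{a\succ y}$ blocks $y$. Since $Q\supseteq H$, we have $f(Q)\ne y$. ∎

**Lemma 4.3.** *Let $j$ be a near-tie level and let $P\sim\mathcal T_j(r,d)$. The following hold w.h.p.*

1. *The winner is $a$ or $d$.*
2. *If $d$ is not second in $r$ and $f(P)=d$, then $P$ is CM.*

*Proof.* Assume (2). Then $P$ covers $r$, so part 1 follows from (3) and Lemma 4.2.

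For part 2, let $x$ be second in $r$, and let $r^*$ be a ranking with top candidate $x$. Define a multiset $Q_0$ by
$$w(p,Q_0)=\max\{w(p,P^{d\succ x}),\ \lceil nh_{r^*}(p)\rceil\}.$$
The ranking $r$ does not occur in $P^{d\succ x}$, and $h_r\le h_{r^*}$ on all other rankings. Hence (2) gives
$$w(p,Q_0)\le nh_{r^*}(p)+\frac{2\eta n}{M}\mathbf 1[d\succ_pa\text{ and }d\succ_px]+o(n).$$
Summing over $p$, we get $|Q_0|\le(1-\eta+\frac23\eta)n+o(n)$.

Complete $Q_0$ to a profile $Q$ with copies of $r^*$. There are at least $\eta n/3-o(n)$ of them. Then $Q$ covers $r^*$, and $|Q^{x\succ y}|\ge n/2+\eta n/3-o(n)\ge k$ for all $y\ne x$. Lemma 4.2 gives $f(Q)=x$. Since $Q\supseteq P^{d\succ x}$, the profile $P$ is CM. ∎

### 4.2 Mirror Profiles

It remains to limit how often $a$ can win safely. Let $\alpha_j(r,d)$ be the probability that $A\sim\mathcal A_j(r,d)$ blocks $d$. Let $r'$ be obtained from $r$ by exchanging $a$ and $d$.

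**Lemma 4.4.** *At every near-tie level $j$,*
$$\alpha_j(r,d)+\alpha_{n-j}(r',a)\le1+o(1).$$
*If $d$ is second in $r$, then also $\alpha_j(r,d)\,\alpha_{n-j}(r',a)=o(1)$.*

*Proof.* Let $\ell=n-k$, and draw $\ell$ independent pairs of ballots. With probability $2\eta$, a pair is $(r,r')$. Otherwise, its first ballot is uniform subject to $a\succ d$, and its second ballot is the reverse of the first.

Let $A$ consist of the first ballots and $j-\ell$ copies of a fixed ranking that begins with $a,d$. Let $A'$ consist of the second ballots and $n-j-\ell$ copies of a fixed ranking that begins with $d,a$. Both numbers of copies are $t+O(1)$. By Lemma 2.2, the laws of $A$ and $A'$ are within $o(1)$ of $\mathcal A_j(r,d)$ and $\mathcal A_{n-j}(r',a)$, respectively.

Consider the profile $Q=A+A'$. It covers $r$ w.h.p., by (2) and because $h_{r'}\ge h_r$ on the rankings with $d\succ a$. Let $y\notin\{a,d\}$. At least one ballot in each pair has $a\succ y$, and so do all the added ballots. Thus
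$$|Q^{a\succ y}|\ge\ell+(n-2\ell)=k.$$
By Lemma 4.2, $f(Q)\in\{a,d\}$ w.h.p. If $f(Q)=d$, then $A$ does not block $d$. If $f(Q)=a$, then $A'$ does not block $a$. The two blocking events therefore occur together with probability $o(1)$, which proves the first claim.

Now let $d$ be second in $r$, and draw $A\sim\mathcal A_j(r,d)$ and $A'\sim\mathcal A_{n-j}(r',a)$ independently. Again $Q=A+A'$ covers $r$ w.h.p. Both $r$ and $r'$ rank $a$ above each $y\notin\{a,d\}$, so $|Q^{a\succ y}|=(\frac12+\eta)n+o(n)$ w.h.p. As before, the two blocking events occur together with probability $o(1)$. This time they are independent. ∎

When $d$ is second in $r$, it may itself win safely. Neutrality limits this possibility. For a neutral rule, the probability $\gamma_i$ that $B\sim\mathcal B_i(x,z)$ blocks $z$ does not depend on the pair $(x,z)$.

**Lemma 4.5.** *If $f$ is neutral and $i$ is a near-tie level, then $\gamma_i\le1-1/m+o(1)$.*

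*Proof.* Label the candidates by the integers modulo $m$. Put $q=2J+1$ and $\ell=\lfloor(n-mq)/2\rfloor$. Form a profile $Q$ from:

- $\ell$ independent uniform ballots and their reverses;
- $q$ copies of each cyclic shift of $1\succ\dots\succ m$;
- one more ballot, if needed to reach $n$.

For each candidate $x$, the first group contains exactly $\ell$ ballots with $x\succ x+1$, and they have law $\mathcal B_\ell(x,x+1)$. The second group contains $(m-1)q$ more. As $\ell\le i\le\ell+(m-1)q$, we can add a fixed selection of the latter to obtain a multiset $B_x\subseteq Q$ of size $i$. By Lemma 2.2, $B_x$ blocks $x+1$ with probability $\gamma_i+o(1)$.

Some candidate wins in $Q$, so at least one of these $m$ blocking events always fails. Hence $m(1-\gamma_i)\ge1-o(1)$. ∎

### 4.3 The Lower Bound

**Theorem 4.6.** *Fix $m\ge3$ and $\theta\in(0,1)$. Every anonymous unbiased rule $f$ satisfies*
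$$\bar\rho(f,n)\ge(m-2-o(1))\,\beta_n.$$
*Along the integers $n$ coprime to $m!$, every anonymous neutral rule satisfies*
$$\bar\rho(f,n)\ge\Big(m-2+\frac1m-o(1)\Big)\beta_n.$$

*Proof.* Let $\varphi_j(r,d)$ be the probability, under $\mathcal T_j(r,d)$, that $P$ is CM and $|P^{a\succ y}|\ge k$ for all $y\notin\{a,d\}$. By (3), the second requirement costs only $o(1)$. Since $k>n/2+J$, it makes the events for distinct pairs $(d,j)$ disjoint. Summing over references $r$, rivals $d$ and near-tie levels $j$,
$$\bar\rho(f,n)\ge\frac1M\sum_{r,d,j}\omega_j\,\varphi_j(r,d).$$
The map $(r,d,j)\mapsto(r',a,n-j)$ is an involution, and $\omega_j\le\omega_{n-j}$ for $j\le n/2$. Therefore
$$\bar\rho(f,n)\ge\frac1M\sum_{r,d,j}\frac{\omega_{\min(j,n-j)}}2\,\big[\varphi_j(r,d)+\varphi_{n-j}(r',a)\big].\tag{5}$$
For each $(r,d)$, the coefficients $\omega_{\min(j,n-j)}/2$ sum to $(1-O(\lambda^{-J}))\beta_n$.

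Suppose that $d$ occupies one of the last $m-2$ positions of $r$. By Lemma 4.3, outside an event of probability $o(1)$, a profile $A+B$ that is not CM has winner $a$, and then $A$ blocks $d$. So $\varphi_j(r,d)\ge1-\alpha_j(r,d)-o(1)$. The same holds for $(r',a,n-j)$. By Lemma 4.4, the bracket in (5) is at least $1-o(1)$. Letting $n\to\infty$ and then $J\to\infty$ proves the first claim.

Suppose now that $f$ is neutral and that $d$ is second in $r$. By Lemma 4.3, outside an event of probability $o(1)$, if $A+B$ is not CM then $A$ blocks $d$ or $B$ blocks $a$. Lemma 4.5 gives
$$\varphi_j(r,d)\ge1-\alpha_j(r,d)-\gamma_{n-j}-o(1)\ge\frac1m-\alpha_j(r,d)-o(1),$$
and likewise for $(r',a,n-j)$. By Lemma 4.4, the smaller of the two values of $\alpha$ is $o(1)$. Both terms of the bracket are non-negative, so the bracket is at least $1/m-o(1)$. Adding this contribution proves the second claim. ∎

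## 5 Three Candidates

Let $m=3$, let $n$ be odd, and let $r=abc$. For an ordered pair $(x,z)$ with third candidate $y$, define
$$u=w(xzy,P)-\tfrac n6,\qquad v=w(xyz,P)-\tfrac n6,\qquad s=w(yxz,P)-\tfrac n6,\qquad\tau=u+v.$$
These quantities depend only on $P^{x\succ z}$ and $n$. Candidate $x$ has $n/3+\tau$ first places, and it beats $z$ exactly when $\tau+s>0$.

The events "$a$ loses to $b$" and "$a$ loses to $c$" each have probability $\beta_n$. By Section 2.3, a limit that holds at every near-tie level below $n/2$ also holds conditionally on the defeat. In particular, (3) shows that the two events overlap with probability $o(\beta_n)$.

Condition on $a$ losing to $b$, and consider the pair $(b,a)$. By the central limit theorem, $(u,v)/\sqrt n$ tends to a centered Gaussian vector with equal variances and correlation $-1/2$. In the limit, $\tau$ has correlation $1/2$ with $v$ and $\sqrt3/2$ with $\tau+v$. Two centered jointly Gaussian variables with correlation $\varrho$ are both negative with probability $\frac14+\frac{\arcsin\varrho}{2\pi}$. Hence
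$$\mathbb P(\tau\le0)\to\tfrac12,\qquad\mathbb P(\tau\le0,\ \tau+v\le0)\to\tfrac5{12},\qquad\mathbb P(\tau\le0,\ v\le0)\to\tfrac13.\tag{6}$$
These limits are unchanged if the thresholds $0$ are replaced by other constants.

### 5.1 The Constant for IRV

By Section 3, the profiles in which $a$ wins both duels contribute $o(\beta_n)$ to the CM rate. Those in which $a$ loses to $c$ contribute $(1+o(1))\beta_n$, by Lemma 3.2.

Now condition on $a$ losing to $b$, and assume (2). Keep $u,v,\tau$ for the pair $(b,a)$. Candidate $b$ has $N=n/3+\tau$ first places, while $a$ and $c$ have $(1+\eta)n/3+o(n)$ and $(1-\eta)n/3+o(n)$. So $c$ is eliminated and $b$ wins.

Candidate $b$ beats both rivals, so a manipulation must eliminate it in the first round. It keeps its $N$ first places, hence each rival needs at least $N$. This forces $\tau\le0$.

*Manipulation for $a$.* In the final round, $c$ gets at least $N+w(bca,P)=n/2+\tau+v$ votes. So $\tau+v\le0$ is necessary. Conversely, suppose that $\tau\le-2$ and $\tau+v\le-2$. Only $n/6+o(n)$ sincere voters rank $c$ first. The manipulators can thus bring $c$ to exactly $N+1$ first places and leave $n-2N-1>N$ to $a$. Then $b$ is eliminated, and $c$ loses the final round with $n/2+\tau+v+1$ votes.

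*Manipulation for $c$.* Candidate $c$ can obtain at most $|P^{c\succ b}|=(\frac12-\frac23\eta)n+o(n)$ first places. If $\theta>1/3$, that is $\eta>1/4$, this is less than $N$ and the manipulation fails. If $\theta<1/3$, the sincere voters give $a$ only $w(abc,P)=(\frac16+\frac23\eta)n+o(n)<N$ first places. The previous strategy, with $a$ and $c$ exchanged, then succeeds whenever $\tau\le-2$ and $\tau+u\le-2$.

Since $(\tau+u)+(\tau+v)=3\tau$, for $\theta<1/3$ one of the two manipulations succeeds whenever $\tau\le-2$. By (6), the conditional CM probability tends to $1/2$ if $\theta<1/3$ and to $5/12$ if $\theta>1/3$. This proves the following.

**Theorem 5.1.** *For $m=3$, odd $n$, any reference $r$ and any tie-breaking,*
$$\frac{\rho_r(\mathrm{IRV},n)}{\beta_n}\longrightarrow\begin{cases}3/2&\text{if }0<\theta<1/3,\\17/12&\text{if }1/3<\theta<1.\end{cases}$$

### 5.2 An Optimal Rule

To reach the constant $4/3$ of Theorem 4.6, we will protect $b$ outside the third event of (6). Let $L=n^{2/3}$.

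**Definition 5.2.** Candidate $x$ *excludes* $z$ if, for the pair $(x,z)$, we have $\tau+s>0$ and at least one of the following:

- (I) $\tau>4L$;
- (II) $\min(u,v)\ge-L$, and at least one of $\tau>0$, $v>0$, $s>5L$ holds.

**Lemma 5.3.** *In every profile, some candidate is not excluded.*

*Proof.* Exclusion requires a strict majority, so there is no cycle of length two. If all candidates are excluded, we can label them modulo 3 so that $i$ excludes $i+1$. Index the quantities for the pair $(i,i+1)$ by $i$. Then $s_i=u_{i-1}$ and $\sum_i\tau_i=0$.

Both (I) and (II) imply $\tau_i\ge-2L$. Since the sum is zero, every $\tau_i\le4L$, and all three pairs satisfy (II). Next, $s_i=\tau_{i-1}-v_{i-1}\le5L$. So for each $i$, we have $\tau_i>0$ or $v_i>0$.

Summing the majority inequalities $\tau_i+u_{i-1}>0$ gives $\sum_iu_i>0$, hence $\sum_iv_i<0$. Some $v_i$ is therefore negative, and the corresponding $\tau_i$ is positive. Not all $\tau_i$ are positive, so we can choose $i$ with $\tau_i\le0<\tau_{i-1}$. Then $v_i>0$, and
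$$0=\tau_i+\tau_{i+1}+\tau_{i-1}=v_i+(\tau_{i+1}+u_i)+\tau_{i-1}>0,$$
a contradiction. ∎

Let $F$ elect the Condorcet winner if there is one, and otherwise any candidate that is not excluded. For $n$ coprime to 6, make this choice neutrally. A Condorcet winner is never excluded, so $F$ never elects an excluded candidate.

The conditions of Definition 5.2 are preserved when $u$, $v$ and $s$ increase. So if $x$ excludes $z$ in $P$, then $P^{x\succ z}$ blocks $z$. In particular, $F$ is not CM when one candidate excludes both others. There are three cases.

- *Candidate $a$ wins both duels.* It excludes both rivals by (I), unless it has at most $n/3+4L$ first places. That event has probability at most $e^{-n(D_3-o(1))}=o(\beta_n)$.
- *Candidate $a$ loses to $c$.* This has probability $\beta_n$.
- *Candidate $a$ loses to $b$.* Assume (2). For the pair $(b,c)$, we have $u,v=o(L)$ and $s=\frac23\eta n+o(n)$, so $b$ excludes $c$. For the pair $(b,a)$, we also have $u,v=o(L)$, so $b$ excludes $a$ unless $\tau\le0$ and $v\le0$. By (6), this case contributes at most $(\frac13+o(1))\beta_n$.

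Thus $\bar\rho(F,n)\le(\frac43+o(1))\beta_n$. Applying Theorem 4.6 to a neutral rule that minimizes the CM rate for each $n$ gives the matching bound.

**Theorem 5.4.** *Let $m=3$ and $\theta\in(0,1)$. As $n\to\infty$ through integers coprime to 6,*
$$\min_{f\text{ anonymous and neutral}}\bar\rho(f,n)\ \sim\ \bar\rho(F,n)\ \sim\ \tfrac43\,\beta_n.$$
*The rule $F$ is Condorcet-consistent and does not depend on $\theta$.*

## 6 Convergence Speed

Return to any fixed $m\ge3$. For any reference and any tie-breaking, the argument of Section 3 bounds $\rho_r(\mathrm{IRV},n)$ by $(m-1)\sum_{j\le n/2}\omega_j+o(\beta_n)$. Lemma 3.2 gives a lower bound of the same order. Together with Theorem 4.6, this yields the following.

**Corollary 6.1.** *For fixed $m\ge3$ and $\theta\in(0,1)$,*
$$\rho_r(\mathrm{IRV},n)=\Theta\big(n^{-1/2}e^{-C(\theta)n}\big),\qquad C(\theta)=-\tfrac12\log(1-\theta^2).$$
*No anonymous unbiased rule has an average CM rate of smaller order.*

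The speed $C(\theta)$ does not depend on $m$, and $C(\theta)=\theta^2/2+O(\theta^4)$. Since $\theta_c=0$, the critical exponent of the convergence speed, in the sense of [2], is exactly 2 for IRV. The factor $n^{-1/2}$ adds about $1/(2n)$ to a slope measured at finite $n$, which may account for the smaller exponents suggested by simulation.

## 7 Future Work

For $m\ge4$, the optimal constant for neutral rules lies between $m-2+1/m$ and $m-1$, and its value is open. The gap comes from near-ties between the first two candidates of the reference. It would also be useful to obtain bounds that are uniform as $\theta\to0$, so as to connect with the Impartial Culture results of [4, 9]. Finally, one can ask whether IRV still has the optimal exponent under the Mallows model.
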